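# Solving $L_\infty$ Robust MDPs in $O(n^3m\log m)$ Operations, with Tight Bounds for Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (RMDP) asks for a policy of least worst-case cost when the transition probabilities are only known to lie in given sets. For $(s,a)$-rectangular $L_\infty$ sets and a fixed discount factor, Asadi et al. proved that robust policy iteration is strongly polynomial. With $n$ states and $m$ actions, their analysis gives $\widetilde O(n^8m+n^3m^2)$ arithmetic operations, and later papers have sharpened it. We determine the worst case of this algorithm: it solves $\Theta(n)$ linear systems on a robust Markov chain and $\Theta(n^2m)$ on an RMDP, even with warm starts. Its standard dense implementation therefore costs $\Theta(n^5m+n^3m^2)$ operations. We then give a deterministic strongly polynomial algorithm that uses only $O(n^3m\log(2m))$ operations. In particular, a robust Markov chain can be solved exactly in $O(n^3)$ operations, the order of one Gaussian elimination. The upper bounds also cover interval and $L_1$ uncertainty.

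## 1 Introduction

**Robust Markov Decision Processes.** The transition probabilities of a Markov decision process (MDP) are usually estimated from data. An RMDP (Iyengar, 2005; Nilim and El Ghaoui, 2005) accounts for the estimation error by attaching a set of distributions to each state-action pair. The agent picks actions to keep the expected discounted cost low, and the environment picks distributions to make it high. With a single action, the model is called a robust Markov chain (RMC).

**$L_\infty$ uncertainty sets.** Bounding the error of each probability separately gives an $L_\infty$ ball around the estimate. Such a ball can have exponentially many vertices. Bounds for games with explicitly listed actions therefore do not directly give efficient algorithms.

**Previous computational results.** Fix the discount factor, and let $n$ and $m$ be the numbers of states and actions. Policy iteration is strongly polynomial for MDPs (Ye, 2011) and for turn-based stochastic games (Hansen et al., 2013). Asadi et al. (2026a) proved the same for $L_\infty$ RMDPs. Their algorithm `RMDP-PI` makes $O(nm)$ calls to an inner loop `RMC-PI`, which they bound by $O(n^4\log^2n)$ iterations. Asadi et al. (2026b) lowered this to $O(n^3\log^2n)$ and included $L_1$ balls.

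Zhong and Ye (2026) improved the analysis again and extended it to further uncertainty sets. Their operation count has the form
$$O\big((nm-n+1)\,[(1+\mathsf G)(n^3+\mathsf C_{\rm in})+\mathsf C_{\rm out}]\big).$$
Here $\mathsf G$ controls the length of the inner loop, and $\mathsf C_{\rm in},\mathsf C_{\rm out}$ are the costs of the inner and outer improvement steps.

**Main open problem.** All three papers study the same nested algorithm. How far can its analysis be pushed, and can the exact value be computed faster than that limit?

**Our contributions.** We answer both questions. The nested algorithm performs $\Theta(n^2m)$ policy evaluations in the worst case (Theorem B). A new deterministic algorithm, `Median-PI`, solves the problem in $O(n^3m\log(2m))$ operations (Theorem A). The table assumes dense instances with $m\ge2$, and charges $n^3$ per linear system and $n^2m$ per Bellman update.

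| Reference | Iterations of `RMC-PI` | Operations for an $L_\infty$ RMDP |
|---|---|---|
| Asadi et al. (2026a) | $O(n^4\log^2n)$ | $O(n^8m\log^2n+n^3m^2)$ |
| Asadi et al. (2026b) | $O(n^3\log^2n)$ | $O(n^7m\log^2n+n^3m^2)$ |
| Zhong and Ye (2026) | $O(1+\mathsf G)$ | $O((1+\mathsf G)n^4m+n^3m^2)$ |
| Theorem B | $\Theta(n)$ | $\Theta(n^5m+n^3m^2)$ |
| **Theorem A** | no inner loop | $O(n^3m\log m)$ |

We compare with Zhong and Ye only through the general form of their bound, and do not use their explicit estimates of $\mathsf G$. By Theorem B, no bound on the inner loop that holds for all starting policies is sublinear. Theorem A therefore improves on every other row by a factor $\Omega((n^2+m)/\log m)$, whatever the value of $\mathsf G$.

**Technical contributions.**

- *A potential on value gaps.* Asadi et al. (2026a,b) count the binary scales of transition probabilities, row by row. We instead track the $n-1$ gaps between consecutive optimal values, which all rows share. No number theory is needed.
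- *Aggregation in place of the inner loop.* States whose order is not yet certified are treated as one state. Each refinement of this grouping changes the linear system by rank one, and there are at most $n-1$ refinements in the entire run.
- *The median of $m$ policies.* We keep $m$ policies that use the surviving actions evenly. The coordinatewise median of their values lets us either raise the potential or discard an action from half of the policies at once. This gives $O(n\log(2m))$ rounds without randomization.

**Related works.** Givan et al. (2000) used the fact that the worst case in an interval set depends only on the order of the values. This is an instance of the greedy algorithm of Edmonds (1970). Summation by parts along the optimal order appears in Asadi et al. (2026b). Our potential expresses the principle that $n$ points determine only $O(n)$ distance scales, which is familiar from well-separated pair decompositions (Callahan and Kosaraju, 1995). Adaptive state aggregation goes back to Bertsekas and Castañon (1989).

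Discarding actions by error bounds is due to MacQueen (1967), and action elimination underlies the analyses of Ye (2011), Hansen et al. (2013) and Scherrer (2016). The closest algorithmic work is by Graur et al. (2026), who solve ordinary MDPs by alternating policy evaluation, approximate solution and discarding. Their deterministic reduction takes $O(nm)$ rounds, and they accelerate it by randomization. Our rounds follow the same pattern, with aggregation and the median added. For general polytopes, Suilen and Pérez (2026) obtain polynomial time at fixed discount through linear programming.

## 2 Preliminaries and Model Description

**Notation.** The norm $\|\cdot\|$ is the maximum norm, and vector inequalities are coordinatewise. The distributions on a set $X$ form $\Delta(X)$. We write $p(U)=\sum_{s\in U}p_s$.

**Robust Markov Decision Processes.** An RMDP has states $\mathcal S=\{1,\dots,n\}$, actions $\mathcal A=\{1,\dots,m\}$, costs $c(s,a)$, nonempty compact sets $\mathcal P(s,a)\subseteq\Delta(\mathcal S)$, and a discount factor $\gamma\in(0,1)$. An agent policy is a map $\sigma:\mathcal S\to\mathcal A$. An environment policy selects an element of each $\mathcal P(s,a)$. For RMCs we omit the action. Throughout,
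$$L=\left\lceil\frac{\log((1-\gamma)/2)}{\log\gamma}\right\rceil=O\Big(\frac1{1-\gamma}\log\frac2{1-\gamma}\Big),\qquad\text{so that}\quad\gamma^L\le\frac{1-\gamma}2 .$$

**Assumption 1. (Rectangularity)** The environment's choices at different pairs $(s,a)$ do not constrain one another.

**Values.** Put
$$Q_v(s,a)=c(s,a)+\gamma\max_{p\in\mathcal P(s,a)}p^\top v,\qquad(\mathcal Tv)_s=\min_{a}Q_v(s,a).$$
Since $|Q_u(s,a)-Q_v(s,a)|\le\gamma\|u-v\|$, the Bellman operator $\mathcal T$ is a $\gamma$-contraction. Its fixed point $v^*$ is the value of the RMDP, and choices attaining the minima and maxima at $v^*$ are optimal (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Let $\varepsilon(v)=\|\mathcal Tv-v\|/(1-\gamma)$. Contraction and the triangle inequality give
$$\|v-v^*\|\le\varepsilon(v)\le\frac{2\|v-v^*\|}{1-\gamma},\qquad\varepsilon(\mathcal Tv)\le\gamma\,\varepsilon(v).\tag{1}$$
For a stochastic matrix $P$ and any vector $b$, the Neumann series gives
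$$\|(I-\gamma P)^{-1}b-v^*\|\le\frac{\|b+\gamma Pv^*-v^*\|}{1-\gamma}.\tag{2}$$

**Uncertainty Sets.** An $L_\infty$ set is specified by a successor set $\mathit{Succ}\subseteq\mathcal S$, a nominal distribution $\hat P\in\Delta(\mathit{Succ})$ and a radius $\delta\ge0$. It equals $\{p\in\Delta(\mathit{Succ}):\|p-\hat P\|\le\delta\}$. An $L_1$ set uses the $1$-norm instead. An interval set is a nonempty set $\{p\in\Delta(\mathcal S):\underline p\le p\le\overline p\}$ with $\underline p\ge0$. We need only one property of these families.

**Definition 1 (Ordinal Set).** For a nonempty compact $\mathcal P\subseteq\Delta(\mathcal S)$, let $\mu(U)=\max_{p\in\mathcal P}p(U)$. We call $\mathcal P$ *ordinal* if, for every ordering $\pi$ of $\mathcal S$, some $p^\pi\in\mathcal P$ satisfies $p^\pi(U)=\mu(U)$ for all prefixes $U$ of $\pi$.

**Assumption 2. (Ordinal Uncertainty Sets)** Every $\mathcal P(s,a)$ is ordinal, with set function $\mu_{s,a}$. Given $\pi$, the vector $p^\pi$ can be computed in $O(n)$ operations. For rational inputs, these operations involve numbers of polynomial size, and all the vectors $p^\pi$ have a common denominator of polynomial size.

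**Lemma 2.** *$L_\infty$, $L_1$ and interval sets satisfy Assumption 2.*

This is well known, and Appendix A recalls the proof.

**Strongly Polynomial Algorithms.** An operation is an addition, subtraction, multiplication, division or comparison. Strong polynomiality means that the number of operations is polynomial in $n$ and $m$, and that on rational inputs every computed number has size polynomial in the input size.

**Problem Statement.** Under Assumptions 1 and 2, we want $v^*$ exactly, together with optimal policies for both sides.

## 3 Overview: Nested and Median Policy Iteration

The two results below are proved in Sections 4 and 5.

**Theorem A (Complexity of `Median-PI`).** *`Median-PI` deterministically computes the value and optimal policies of an RMDP in $O(L\,n^3m\log(2m))$ operations. For fixed $\gamma$ it is strongly polynomial and uses $O(n^3m\log(2m))$ operations.*

**Theorem B (Tight Bounds for Policy Iteration).** *`RMC-PI` performs $O(nL)$ policy evaluations, and `RMDP-PI` performs $O(n^2mL^2)$ in total. For every fixed $\gamma\in(0,1)$, the worst-case counts on $L_\infty$ instances are $\Theta(n)$ and, for $m\ge2$, $\Theta(n^2m)$.*

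**Policy Iteration.** `RMC-PI` starts from any environment policy $\tau^0$. In iteration $t$ it performs one *policy evaluation*, $v^t=(I-\gamma P^t)^{-1}c$, where $P^t$ has rows $\tau^t(s)$. It then takes $\tau^{t+1}(s)$ to maximize $p^\top v^t$ over $\mathcal P(s)$.

`RMDP-PI` computes the worst-case value $v$ of its current agent policy by calling `RMC-PI`. It then switches every state to an action minimizing $Q_v(s,\cdot)$. Both loops break ties by a fixed rule and stop when the policy does not change. A *warm start* begins each inner call with the policy returned by the previous call.

**Aggregation.** Let $\mathcal B=(B_1,\dots,B_\ell)$ be an ordered partition of $\mathcal S$, with a representative $r_j\in B_j$ for each block. Put $V_j=B_1\cup\dots\cup B_j$ and $V_0=\emptyset$. Let $q_{s,a}$ be the distribution that puts mass $\mu_{s,a}(V_j)-\mu_{s,a}(V_{j-1})$ on $r_j$. It need not belong to $\mathcal P(s,a)$, but it satisfies
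$$q_{s,a}(V_j)=\mu_{s,a}(V_j)\quad\text{for all }j.\tag{3}$$
For an agent policy $\sigma$, let $\bar P^\sigma$ have rows $q_{s,\sigma(s)}$, and let $c^\sigma_s=c(s,\sigma(s))$. The *aggregated value* of $\sigma$ is
$$u^\sigma=(I-\gamma\bar P^\sigma)^{-1}c^\sigma .$$

**Algorithm 1: `Median-PI`.**

Start with $v^0=0$ and the one-block partition $\mathcal B=(\mathcal S)$. For all $s$, set $A_s=\mathcal A$ and $\sigma_j(s)=j$ for $j=1,\dots,m$. Round $t=1,2,\dots$ has four steps.

1. **Evaluate.** For each $s$, let $u_s$ be the $\lceil m/2\rceil$-th smallest of $u_s^{\sigma_1},\dots,u_s^{\sigma_m}$.
2. **Contract.** Let $w\in\{u,v^{t-1}\}$ minimize $\varepsilon(w)$. Put $v^t=\mathcal T^{5L}w$ and $\varepsilon_t=\varepsilon(v^t)$. If $\varepsilon_t=0$, return $v^t$ and the greedy policies for it.
3. **Split.** Sort each block by decreasing $v^t$, and cut it wherever two consecutive values differ by more than $2\varepsilon_t$. The pieces replace the block, in this order. The piece containing the old representative keeps it, and every other piece picks one.
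4. **Discard.** One at a time, remove from $A_s$ each action $a$ with $|Q_{v^t}(s,a)-v_s^t|>2\varepsilon_t$. After each removal, go through the indices $j$ with $\sigma_j(s)=a$. *Reassign* each such $\sigma_j(s)$ to an action of $A_s$ that is currently used at $s$ by the fewest policies.

The operator $\mathcal T$ always refers to the original RMDP.

## 4 Robust Markov Chains

We first introduce the potential function. Definition 3 and Lemmas 4 and 5 apply to any RMDP and are used again in Section 5.

Fix an ordering $s_1,\dots,s_n$ with $v^*_{s_1}\ge\dots\ge v^*_{s_n}$. For $1\le i<n$, put
$$U_i=\{s_1,\dots,s_i\},\qquad g_i=v^*_{s_i}-v^*_{s_{i+1}} .$$
These objects occur only in the analysis.

**Definition 3 (Potential Function).** For $x>0$, let
$$W(x)=\sum_{i:\,g_i\le x}g_i,\qquad\Phi(x)=\sum_{i=1}^{n-1}\min\Big(1,\frac{g_i}x\Big).$$

The function $\Phi$ is non-increasing and takes values in $[0,n-1]$. It is a smoothed count of the gaps that are visible at resolution $x$, while $W(x)$ is the total length of the remaining gaps. The next lemma (proved in Appendix B) shows that $W$ bounds the error caused by mishandling those remaining gaps.

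**Lemma 4.** *Let $\mathcal P$ be ordinal.*

*(a) If $\pi$ sorts $v$ in non-increasing order, then $p^\pi$ maximizes $p^\top v$ over $\mathcal P$. If $v_s>v_{s'}$ for all $s\in U$ and $s'\notin U$, then every maximizer has $p(U)=\mu(U)$.*

*(b) If $q\in\Delta(\mathcal S)$ satisfies $q(U_i)=\mu(U_i)$ whenever $g_i>x$, then*
$$\Big|\max_{p\in\mathcal P}p^\top v^*-q^\top v^*\Big|\le W(x).$$

On the other hand, refining the resolution down to $W(x)$ raises the potential.

**Lemma 5.** *If $0<y\le\min(x,W(x))$, then $\Phi(y)\ge\Phi(2x)+\frac12$.*

**Proof.** No summand decreases when the argument changes from $2x$ to $y$. If $g_i\le x$, then $g_i/(2x)\le\frac12\min(1,g_i/y)$. Hence
$$\Phi(y)-\Phi(2x)\ge\frac12\sum_{i:\,g_i\le x}\min\Big(1,\frac{g_i}y\Big)\ge\frac12\min\Big(1,\frac{W(x)}y\Big)=\frac12.\qquad\blacksquare$$

Now consider a run of `RMC-PI`, and put $e_t=\|v^*-v^t\|$. The error contracts as usual, and it also obeys a second bound in terms of $W$ (proved in Appendix C).

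**Lemma 6.** *We have $e_{t+1}\le\gamma e_t$. If $e_t>0$, we also have $e_{t+1}\le\frac\gamma{1-\gamma}W(e_t)$.*

**Theorem 7.** *`RMC-PI` returns an optimal policy after at most $(2n-1)L+2$ evaluations.*

**Proof.** Suppose $e_{t+L}>0$. Lemma 6 gives
$$2e_{t+L}\le2\gamma^Le_t\le e_t,\qquad2e_{t+L}\le2\gamma^{L-1}e_{t+1}\le\frac{2\gamma^L}{1-\gamma}W(e_t)\le W(e_t).$$
By Lemma 5, $\Phi(2e_{t+L})\ge\Phi(2e_t)+\frac12$. Since $0\le\Phi\le n-1$, this cannot happen $2n-1$ times in succession. So $v^T=v^*$ for some $T\le(2n-1)L$. Then $v^{T+1}=v^*$ and $\tau^{T+2}=\tau^{T+1}$. $\blacksquare$

## 5 Robust Markov Decision Processes

**The nested algorithm.** For compact uncertainty sets, `RMDP-PI` makes $O(nmL)$ outer iterations (Asadi et al., 2026b, Theorem 1). Together with Theorem 7, this gives the upper bounds of Theorem B. For the lower bounds, we show that both loops can be slow on the same instance.

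**Theorem 8.** *Let $\gamma\in(0,1)$, $n\ge7$, $m\ge2$ and $k=\lfloor(n-4)/3\rfloor$. There is an $L_\infty$ RMDP with $n$ states, $m$ actions and action-independent costs with the following property. From suitable initial policies, `RMDP-PI` makes at least $2k(m-1)$ calls to `RMC-PI`, and at least $k(m-1)$ of these calls perform $k+1$ evaluations each. This holds with or without warm starts.*

**Proof Sketch.** The agent's actions have geometrically decreasing losses, arranged so that each outer iteration gives up exactly one of them. The dominant loss alternates between two groups of states. This repeatedly reverses the environment's preference along a path of length $k$. On every second reversal, the new preference advances by only one state per inner iteration. Appendix D gives the full proof. $\blacksquare$

Any one of the slow calls is a lower-bound instance for `RMC-PI`. This completes the proof of Theorem B.

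**The median algorithm.** For the rest of this section, $v^t$ and $\varepsilon_t$ refer to Algorithm 1. Define
$$f(s,a)=|Q_{v^*}(s,a)-v^*_s|,\qquad F(\sigma)=\max_sf(s,\sigma(s)).$$
Every state has an action with $f(s,a)=0$. Steps 3 and 4 make no mistakes, and they resolve everything above scale $4\varepsilon_t$.

**Lemma 9.** *After every round $t$ that does not return, the following hold.*

*(a) Each $U_i$ with $g_i>4\varepsilon_t$ is one of the sets $V_j$.*

*(b) Each $A_s$ contains all actions with $f(s,a)=0$ and none with $f(s,a)>4\varepsilon_t$.*

In particular, $A_s$ never becomes empty. The error of an aggregated value now separates into a part due to the agent and a part due to the partition.

**Lemma 10.** *For the partition left by round $t$, every agent policy $\sigma$ satisfies*
$$\|u^\sigma-v^*\|\le\frac{F(\sigma)+W(4\varepsilon_t)}{1-\gamma}.$$

Both lemmas are proved in Appendix E. The next lemma shows that the algorithm makes progress on whichever part dominates.

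**Lemma 11.** *Let $t\ge1$ and $\varepsilon_{t+1}>0$. Then $\varepsilon_{t+1}\le\varepsilon_t/32$, and at least one of the following holds:*

*(i) round $t+1$ makes at least $m/2$ reassignments;*

*(ii) $\Phi(8\varepsilon_{t+1})\ge\Phi(8\varepsilon_t)+\frac12$.*

**Proof Sketch.** Let $\theta$ be a median of $F(\sigma_1),\dots,F(\sigma_m)$. A majority of the policies have $F\le\theta$, so the vector $u$ is as accurate as Lemma 10 guarantees for them. Step 2 then gives $8\varepsilon_{t+1}\le\max(\theta,W(4\varepsilon_t))$. If the maximum is $\theta$, every policy with $F\ge\theta$ loses an action. Otherwise Lemma 5 applies. Appendix F gives the full proof. $\blacksquare$

Because the policies are spread evenly over the surviving actions, case (i) cannot occur often.

**Lemma 12.** *The whole run makes at most $2nm\ln m$ reassignments.*

**Proof.** Fix $s$. The *load* of $a\in A_s$ is the number of indices $j$ with $\sigma_j(s)=a$. Initially all loads equal one. Any two loads always differ by at most one, since this property survives both deleting an action and incrementing a smallest load. An action removed when $|A_s|=i$ thus has load at most $\lceil m/i\rceil\le2m/i$. Each $i\in\{2,\dots,m\}$ occurs at most once, and $\sum_{i=2}^m2m/i\le2m\ln m$. $\blacksquare$

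**Theorem 13.** *`Median-PI` returns $v^*$ within $2n+4n\ln m$ rounds.*

**Proof.** By Lemma 12, case (i) of Lemma 11 occurs at most $4n\ln m$ times. The sequence $\Phi(8\varepsilon_t)$ is non-decreasing and lies in $[0,n-1]$, so case (ii) occurs at most $2(n-1)$ times. Only the first round and the returning round remain to be counted. When $\varepsilon_t=0$, (1) gives $v^t=v^*$. $\blacksquare$

Solving $m$ linear systems from scratch in each round would be too expensive, so we maintain their inverses.

**Lemma 14.** *`Median-PI` can be implemented with $O(L\,n^3m\log(2m))$ operations. For fixed $\gamma$ and rational inputs, all computed numbers have polynomial size.*

**Proof Sketch.** A reassignment changes one row of one matrix. A cut changes each of the $m$ matrices by rank one. The run therefore needs $O(nm\log(2m))$ rank-one updates, each costing $O(n^2)$. It also needs $O(Ln\log(2m))$ Bellman updates, each costing $O(n^2m)$. Appendix G gives the full proof. $\blacksquare$

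Theorem 13 and Lemma 14 prove Theorem A. The median treats errors in both directions alike, so the result extends to two players.

**Corollary 15.** *Theorem A remains true if the action at some of the states is chosen by a maximizing player. In particular, it applies to turn-based stochastic games with $n$ states and $m$ actions per state.*

**Proof.** At those states, replace $\min_a$ by $\max_a$ in $\mathcal T$. The operator is still a $\gamma$-contraction, its fixed point is the value, and greedy choices are optimal, by the argument of Shapley (1953). Every state still has an action with $f(s,a)=0$. The analysis of Algorithm 1 uses nothing else about the minimum. Ordinary games are the case of singleton uncertainty sets. $\blacksquare$

## 6 Conclusion

At a fixed discount factor, nested policy iteration on $L_\infty$ RMDPs needs $\Theta(n^2m)$ policy evaluations in the worst case. Aggregation and the median of $m$ policies reduce the total work to that of $O(m\log(2m))$ Gaussian eliminations. We do not know whether the logarithmic factor can be removed. It is also open whether the same running time is attainable for weighted $L_1$ or Wasserstein balls, which need not be ordinal. Our bounds grow with $1/(1-\gamma)$, so they do not give polynomial time when the discount factor is part of the input.

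## Appendix A. Proof of Lemma 2

**Interval and $L_\infty$ sets.** Start from $\underline p$. Distribute the remaining mass in the order $\pi$, filling each coordinate up to $\overline p$. Each prefix $U$ then has mass
$$\min\big(\overline p(U),\,1-\underline p(\mathcal S\setminus U)\big),$$
which no feasible distribution can exceed. An $L_\infty$ set is the interval set with bounds $\max(0,\hat P_s-\delta)$ and $\min(1,\hat P_s+\delta)$ on $\mathit{Succ}$, and both bounds zero elsewhere.

**$L_1$ sets.** Let $s$ be the first successor in $\pi$. Add mass $\min(\delta/2,1-\hat P_s)$ to $s$, taking it from the other successors in reverse order. A prefix $U$ that meets $\mathit{Succ}$ has mass $\min(1,\hat P(U)+\delta/2)$, and any other prefix has mass zero. Again no feasible distribution does better.

Both procedures take $O(n)$ operations. Twice the product of the input denominators is a common denominator for all numbers they produce. $\blacksquare$

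## Appendix B. Proof of Lemma 4

Let $\pi=(\pi_1,\dots,\pi_n)$ sort $v$ in non-increasing order, and let $\Pi_i=\{\pi_1,\dots,\pi_i\}$. For any $q\in\Delta(\mathcal S)$, summation by parts gives
$$(p^\pi)^\top v-q^\top v=\sum_{i<n}(v_{\pi_i}-v_{\pi_{i+1}})\big(\mu(\Pi_i)-q(\Pi_i)\big).\tag{4}$$

(a) If $q\in\mathcal P$, every summand is nonnegative. So $p^\pi$ is a maximizer, and every summand vanishes for any other maximizer. A nonempty proper set $U$ as in the statement is a prefix $\Pi_i$ with $v_{\pi_i}>v_{\pi_{i+1}}$, which gives the second claim. The cases $U=\emptyset$ and $U=\mathcal S$ are trivial.

(b) Apply (4) to $v^*$ and the ordering $s_1,\dots,s_n$. The summands with $g_i>x$ vanish. Every other summand has absolute value at most $g_i$, because $\mu(U_i)$ and $q(U_i)$ lie in $[0,1]$. $\blacksquare$

## Appendix C. Proof of Lemma 6

We have
$$v^t=c+\gamma P^tv^t\le\mathcal Tv^t=c+\gamma P^{t+1}v^t.$$
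Iterating the monotone map $v\mapsto c+\gamma P^{t+1}v$ from $v^t$ shows that $\mathcal Tv^t\le v^{t+1}$. Iterating $\mathcal T$ shows that $v^t\le v^*$ for every $t$. Therefore $0\le v^*-v^{t+1}\le\mathcal Tv^*-\mathcal Tv^t$, which gives $e_{t+1}\le\gamma e_t$.

Now suppose $g_i>e_t$. For $s\in U_i$ and $s'\notin U_i$,
$$v_s^t\ge v^*_s-e_t\ge v^*_{s'}+g_i-e_t>v^*_{s'}\ge v^t_{s'}.$$
By Lemma 4(a), every row of $P^{t+1}$ gives $U_i$ the largest mass allowed by its uncertainty set. Applying Lemma 4(b) to each row yields
$$\|c+\gamma P^{t+1}v^*-v^*\|\le\gamma W(e_t).$$
The second bound now follows from (2). $\blacksquare$

## Appendix D. Proof of Theorem 8

**1. The instance.** Put
$$N=2k(m-1),\qquad\rho=\frac{\gamma^{k+2}}{4k(N+1)},\qquad\eta=\frac{\gamma\rho}{4k}.$$
Then $\eta\le\rho$ and $(N+1)\rho\le\frac14$. Let $\alpha_j=\eta^j$ for $1\le j\le N$, and let $\alpha_{N+1}=0$. We use the following $3k+4$ states, and pad to $n$ with isolated absorbing states.

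- *Sinks.* The states $\top$ and $\bot$ are absorbing. The cost of $\top$ is $1-\gamma$, and every other state in the instance has cost zero. So $\top$ has value $1$ and $\bot$ has value $0$.
- *Decision states.* For $1\le i\le2k$, the actions of $d_i$ carry the labels $j\in\{1,\dots,N\}$ with $j\equiv i\pmod{2k}$, and the label $N+1$. This makes $m$ actions. An action with label $j$ moves to $\top$ with probability $\alpha_j$, to a uniformly random decision state with probability $j\rho$, and otherwise to $\bot$.
- *Hubs.* The state $h_{\rm odd}$ moves to a uniformly random $d_i$ with $i$ odd. The state $h_{\rm even}$ does the same with $i$ even.
- *Path.* Write $z_0=h_{\rm odd}$. For $1\le i\le k$, the state $z_i$ has successor set $\{z_{i-1},h_{\rm even}\}$, a uniform nominal distribution and radius $1$. The environment may thus choose any distribution on these two states.

All other radii are zero. Every state other than the $d_i$ has $m$ identical actions, and the agent always uses the one preferred by the tie-breaking rule. The values of the decision states and hubs do not depend on the environment.

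**2. The outer loop.** For $1\le t\le N+1$, let $\sigma^{(t)}$ choose at each decision state its smallest label that is at least $t$. We claim that for $t\le N$, the improvement step takes $\sigma^{(t)}$ to $\sigma^{(t+1)}$.

Let $v$ be the value of $\sigma^{(t)}$, and let $\bar v$ be its average over the decision states. An action with label $j$ has $Q_v$-value $\gamma\phi(j)$, where $\phi(j)=\alpha_j+j\rho\bar v$. One decision state uses label $t$, and all the others use larger labels. Hence $\gamma\eta^t/(2k)\le\bar v\le\eta^t+\bar v/4$, and so
$$\frac{\gamma\eta^t}{2k}\le\bar v\le2\eta^t .$$
If $j\le t<j'$, then
$$\phi(j')\le\eta^{t+1}+\eta^t/2<\eta^t\le\phi(j).$$
If $t<j<j'$, then
$$\phi(j')-\phi(j)\ge\rho\bar v-\eta^{t+1}\ge2\eta^{t+1}-\eta^{t+1}>0.$$
So the unique best action at each decision state is its smallest label exceeding $t$, which proves the claim. Started at $\sigma^{(1)}$, the outer loop visits the distinct policies $\sigma^{(1)},\dots,\sigma^{(N+1)}$.

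**3. The hubs alternate.** Let $t\le N$. Both hubs have positive value under $\sigma^{(t)}$, because $\bar v>0$. Suppose $t$ is odd. Then label $t$ belongs to an odd-indexed state, so $v(h_{\rm odd})\ge\gamma^2\eta^t/k$. The even-indexed states all use labels above $t$, so
$$v(h_{\rm even})\le\eta^{t+1}+2(N+1)\rho\eta^t\le3(N+1)\rho\eta^t=\frac{3\gamma^{k+2}\eta^t}{4k}<\gamma^kv(h_{\rm odd}).\tag{5}$$
For even $t$, the same argument applies with the hubs exchanged.

**4. The inner loop.** For $0\le i\le k$, let $\tau_i$ send $z_j$ to $z_{j-1}$ if $j\le i$, and to $h_{\rm even}$ otherwise. Under $\tau_i$, the value of $z_j$ is $\gamma^jv(h_{\rm odd})$ for $j\le i$ and $\gamma v(h_{\rm even})$ for $j>i$.

Let $t$ be even. Under $\tau_0$, the value of $h_{\rm even}$ strictly exceeds those of $z_0,\dots,z_k$. So $\tau_0$ is the unique greedy policy for its own value. It is therefore the unique optimal policy, and the inner call returns it.

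Let $t$ be odd and $i<k$. By (5), under $\tau_i$ the states $z_0,\dots,z_i$ have value strictly above $v(h_{\rm even})$. The remaining path states have value strictly below it. The improvement step therefore takes $\tau_i$ to $\tau_{i+1}$, and a call started at $\tau_0$ evaluates all of $\tau_0,\dots,\tau_k$.

Take $\tau_0$ as the initial environment policy. Without warm starts, every call begins there. With warm starts, every call with odd $t\le N$ still begins there, since it is either the first call or follows an even one. There are $N/2=k(m-1)$ such calls. $\blacksquare$

## Appendix E. Proofs of Lemmas 9 and 10

By (1), $\|v^t-v^*\|\le\varepsilon_t$.

**Lemma 9(a).** We first show that $v^*_s>v^*_{s'}$ whenever $s$ lies in an earlier block than $s'$. This is vacuous initially. If a cut in round $t$ places $s$ before $s'$, then $v^t_s-v^t_{s'}>2\varepsilon_t$, and hence $v^*_s>v^*_{s'}$. So the property is preserved.

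Now let $g_i>4\varepsilon_t$. Then $v^t_s-v^t_{s'}>2\varepsilon_t$ for all $s\in U_i$ and $s'\notin U_i$. If a block meets both $U_i$ and its complement, sorting puts the members of $U_i$ first, and Step 3 cuts directly after them. Afterwards, every block lies inside or outside $U_i$. By the ordering property, the blocks inside $U_i$ come first. Thus $U_i=V_j$ for some $j$.

**Lemma 9(b).** The numbers $Q_{v^t}(s,a)-v^t_s$ and $Q_{v^*}(s,a)-v^*_s$ differ by at most $(1+\gamma)\varepsilon_t\le2\varepsilon_t$. So Step 4 never removes an action with $f(s,a)=0$, and it removes every remaining action with $f(s,a)>4\varepsilon_t$. $\blacksquare$

**Lemma 10.** By (3) and Lemma 9(a), each $q_{s,a}$ satisfies the hypothesis of Lemma 4(b) with $x=4\varepsilon_t$. Hence
$$|c(s,a)+\gamma q_{s,a}^\top v^*-v^*_s|\le f(s,a)+\gamma W(4\varepsilon_t).$$
Take $a=\sigma(s)$ and apply (2) to the stochastic matrix $\bar P^\sigma$. $\blacksquare$

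## Appendix F. Proof of Lemma 11

Let $\sigma_1,\dots,\sigma_m$ be the policies at the start of round $t+1$, and let $u$ be the vector computed in Step 1. We have
$$\gamma^{5L}\le\Big(\frac{1-\gamma}2\Big)^5\le\frac{(1-\gamma)^2}{32}.$$
Step 2 and (1) therefore give
$$\varepsilon_{t+1}\le\frac{(1-\gamma)^2}{32}\min\big(\varepsilon_t,\varepsilon(u)\big).\tag{6}$$
In particular, $\varepsilon_{t+1}\le\varepsilon_t/32$.

Let $\theta$ be the $(\lfloor m/2\rfloor+1)$-th smallest of $F(\sigma_1),\dots,F(\sigma_m)$. More than $m/2$ indices have $F(\sigma_j)\le\theta$, and at least $m/2$ have $F(\sigma_j)\ge\theta$. Put
$$R=\frac{\theta+W(4\varepsilon_t)}{1-\gamma}.$$
Fix a state $s$. By Lemma 10, more than half of the numbers $u_s^{\sigma_j}$ lie in $[v^*_s-R,\,v^*_s+R]$. Their median $u_s$ lies in this interval too. Thus $\|u-v^*\|\le R$, and (1) gives $\varepsilon(u)\le2R/(1-\gamma)$. Substituting into (6),
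$$8\varepsilon_{t+1}\le\frac{\theta+W(4\varepsilon_t)}2\le\max\big(\theta,W(4\varepsilon_t)\big).$$

*Case $\theta\ge8\varepsilon_{t+1}$.* Since $\varepsilon_{t+1}>0$, at least $m/2$ of the policies use an action with $f(s,a)>4\varepsilon_{t+1}$. By Lemma 9(b), these actions are removed in round $t+1$. Each of these policies is reassigned at least once, so (i) holds.

*Case $W(4\varepsilon_t)\ge8\varepsilon_{t+1}$.* Put $x=4\varepsilon_t$ and $y=8\varepsilon_{t+1}$. Then $0<y\le\min(x,W(x))$, and Lemma 5 gives (ii). $\blacksquare$

## Appendix G. Proof of Lemma 14

**1. Maintaining the inverses.** We store all the vectors $q_{s,a}$ and the $m$ inverses $(I-\gamma\bar P^{\sigma_j})^{-1}$. Initialization costs $O(n^3m)$. If $M$ and $M+\xi\zeta^\top$ are invertible, the Sherman–Morrison formula
$$(M+\xi\zeta^\top)^{-1}=M^{-1}-\frac{M^{-1}\xi\,\zeta^\top M^{-1}}{1+\zeta^\top M^{-1}\xi}$$
updates the inverse in $O(n^2)$ operations. Every matrix we meet is invertible, since it has the form $I-\gamma P$ with $P$ stochastic.

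A reassignment replaces one row of one matrix. By Lemma 12, all reassignments together cost $O(n^3m\log(2m))$. To find a least-used action in constant time, keep $A_s$ in a list sorted by load, take its first element, and move that element to the end.

Process the cuts of Step 3 one at a time. A cut divides a block with representative $r$ into two blocks with representatives $r$ and $r'$. Choose an ordering $\pi$ that lists the new blocks in order. For each $(s,a)$, summing $p^\pi$ over the blocks gives the new $q_{s,a}$. This takes $O(n^2m)$ operations for all pairs.

The masses of the two new blocks add up to the mass of the old block, and all other masses are unchanged. So each $\bar P^{\sigma_j}$ changes by $\xi(\mathbf 1_{r'}-\mathbf 1_r)^\top$, where $\mathbf 1_r$ is the unit vector at $r$ and $\xi_s$ is the new mass at $r'$ in row $s$. One cut therefore costs $O(n^2m)$. There are at most $n-1$ cuts in the run, for a total of $O(n^3m)$.

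**2. The remaining work.** Step 1 needs $m$ matrix-vector products and $n$ selections among $m$ numbers. Selection takes linear time (Blum et al., 1973), so the step costs $O(n^2m)$.

By Lemma 4(a) and Assumption 2, all values $Q_v(s,a)$ can be computed with one sort of $v$ and $O(n)$ operations per pair. This is $O(n^2m)$ in total. Step 2 does this $O(L)$ times, which also covers the sorting and tests of Steps 3 and 4 and the final extraction of policies. Multiplying by the bound of Theorem 13 gives $O(L\,n^3m\log(2m))$.

**3. Bit sizes.** Let $\Lambda$ be a common denominator, of polynomial size, for $\gamma$, the costs and all vectors $p^\pi$. Every matrix $I-\gamma\bar P^\sigma$ has entries in $\Lambda^{-2}\mathbb Z\cap[-1,1]$. By Cramer's rule, every stored inverse and every aggregated value has polynomial size, with a bound independent of the round. The same holds for the intermediate quantities of each rank-one update.

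Each coordinate of a median vector $u$ is a coordinate of an aggregated value. So $u$ has a common denominator of polynomial size, and $\|u\|\le\max|c|/(1-\gamma)$. Every vector formed in Step 2 of round $t$ comes from $0$ or from one such $u$ by at most $5Lt+1$ applications of $\mathcal T$. Each application multiplies the common denominator by at most $\Lambda^2$ and preserves the norm bound. For fixed $\gamma$, Theorem 13 makes $Lt$ polynomial, so all numbers have polynomial size. $\blacksquare$
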